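# A Lee–Yang Theorem for the $p$-Value of a Network Community

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-value of a community is the probability that a random graph with the observed degrees has at least as many edges inside it. Analytical methods usually allow the random graph to have loops and multiple edges, although the observed network has none. We study the $p$-value for uniformly random *simple* graphs. Let $M$ be the degree sum, $\Delta$ the maximum degree and $J$ the sum of the $\Delta$ largest degrees. We prove that, for every vertex set, the roots of the generating polynomial of the number of internal edges lie within an angle $O((J/M)^{1/9})$ of the negative real axis. Hence, when $J/M$ is below an absolute constant, this number is distributed exactly as a sum of independent variables with values in $\{0,1,2\}$. The condition covers regular graphs of degree up to a small multiple of the number of vertices, and all large power-law sequences with exponent above 2. We deduce a Berry–Esseen bound for the $Z$-score and a formula for the $p$-value whose relative error is controlled throughout the upper tail. Nothing is assumed about the size, density or conductance of the community.

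## 1 Introduction

Community detection algorithms return groups of vertices that look densely connected. Vertices of high degree look densely connected even in a random network, so a reported group should be compared with random graphs that have the same degrees.

He, Liang, Chen, Zhao and Liu [1] asked for an analytical $p$-value for this comparison. Consider a set $S$ with degree sum $D_S$ and $k$ internal edges, in a network with edge set $E$. Under the configuration model they obtained the upper bound

$$\binom{D_S}{2k}\binom{|E|}{k}\Big/\binom{2|E|}{2k}.\tag{1}$$

They point out that their count is tractable because loops and multiple edges are permitted. For a simple network, however, the natural null model is the uniform distribution on simple graphs [2]. The two models can give opposite verdicts when hubs are present (Section 4.2).

Much less is known about the simple model. Direct sampling cannot resolve a $p$-value below the reciprocal of the number of samples. Yet correcting for the choice of $S$ among $n$ vertices calls for $p$-values of order $1/\binom{n}{|S|}$. One can extrapolate from a $Z$-score, but that presumes a normal tail.

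In this paper, we determine the form of the null distribution by locating the complex roots of its generating polynomial. The contributions are as follows.

- We prove a Lee–Yang theorem for the number of internal edges, uniformly over all vertex sets (Theorem 1).
- When $J/M$ is small, we show that this number is a sum of independent bounded variables and has a log-concave law. The normal approximation has error at most $1.12/\sigma$, where $\sigma$ is the standard deviation (Theorem 2).
- Under the same condition, we prove a saddlepoint formula for the whole upper tail (Theorem 3). In particular, the $Z$-score gives the $p$-value up to a factor $1+o(1)$ when $\sigma\to\infty$ and $0\le Z=o(\sigma^{1/3})$.

Section 2 reviews earlier work. Section 3 contains the theorems and their proofs. Section 4 gives examples, and Section 5 concludes.

## 2 Related Work

### 2.1 Significance of a single community

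Sampling methods compare a community with simulated graphs [3], [4]. Indirect analytical methods, such as OSLOM [5] and ESSC [6], test one vertex at a time. Direct analytical methods use the bound (1), a $Z$-score [7] or a binomial tail [8]. These direct methods do not come with error bounds for uniform simple graphs.

### 2.2 Simple graphs with given degrees

When $\sum_v d_v^2=O(M)$, the configuration model is simple with probability bounded away from zero [9]. In this range, normal limits are known for several statistics of the simple graph [10], and finite-sample bounds are known for some small components [11].

For heavier tails, Gao and Ohapkin [12] estimated edge probabilities up to a factor $1+O(J/M)$ when $J=o(M)$. We take the parameter $J$ from their work. Edge counts are known to concentrate for tame dense sequences [13], [14], and in cut distance for much more general sequences [15].

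For arbitrary degrees, the attainable numbers of internal edges form an interval [16]. Uniform sampling takes polynomial time [17], while exact counting is #P-complete [18]. We know of no earlier normal approximation for the number of internal edges under heavy tails, and of no relative-error formula valid for all $S$ and $k$.

### 2.3 Roots of generating polynomials

Following Lee and Yang [19], Heilmann and Lieb [20] and Wagner [21] located the roots of polynomials that count degree-constrained subgraphs by their total number of edges. Their theorems hold in every host graph.

No such theorem is possible for the number of edges inside a set. On a cycle of length $4r$, let $S$ consist of every second pair of consecutive vertices. The two perfect matchings give the polynomial $1+t^r$, whose roots approach the positive axis.

Our tools are classical: the Lieb–Sokal lemma [22], Szegő's composition theorem [23], and the ratio induction for polymer models that goes back to Gruber and Kunz [24]. The passage from roots to limit theorems is due to Harper [25] and, for complex roots, to Lebowitz, Pittel, Ruelle and Speer [26]. The form of the saddlepoint formula is also classical [27]. The new step is Theorem 1.

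## 3 Methods

### 3.1 Problem statement

Let $(d_v)_{v\in V}$ be the degree sequence of a simple graph with at least one edge. Let $M=\sum_v d_v$ and $\Delta=\max_v d_v$. Let $J$ be the sum of the $\Delta$ largest degrees, and put

$$\eta=J/M .$$

Fix $S\subseteq V$. Let $F_k$ be the number of simple graphs on $V$ with these degrees and exactly $k$ edges inside $S$, and let

$$F(t)=\sum_k F_k t^k .$$

Let $X$ be the number of edges inside $S$ in a uniformly random simple graph with these degrees. Write $\mu$ and $\sigma^2$ for its mean and variance. If $k$ internal edges are observed, the $p$-value of $S$ is $p(k)=\Pr(X\ge k)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every degree sequence and every $S$, each nonzero root $t$ of $F$ satisfies*
$$|\arg(-t)|\le C\eta^{1/9}.$$

The proof treats two kinds of edges differently. Edges not contained in $S$ are handled by an expansion around the configuration model. Edges inside $S$ can be dense in the upper tail, so they are inserted exactly, by an operator that preserves the absence of roots.

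Besides the theorems of Gauss–Lucas, Hurwitz, Rouché and Gershgorin, we use two known results. Call a polynomial *stable* if it is nonzero whenever all its variables have positive real part.

**Lieb–Sokal lemma** [22, Proposition 2.2]. *If $P$ and $Q$ are stable, then $P(\partial/\partial\zeta)\,Q(\zeta)$ is stable or identically zero.*

**Szegő's theorem** [23, Theorem 16.1]. *Let $f=\sum_k a_kt^k$ and $g=\sum_k\binom Nk b_kt^k$ both have degree $N$. Suppose that all roots of $f$ lie in a closed half-plane. Then each root of $\sum_k a_kb_kt^k$ equals $-\xi c$ for some root $\xi$ of $g$ and some $c$ in that half-plane.*

We write $(x)_j=x(x-1)\cdots(x-j+1)$ and
$$\Sigma(\theta)=\{\zeta\ne0:\ |\arg\zeta|<\pi-\theta\}.$$

Let $T=V\setminus S$, and let $D$ be its degree sum. Every graph with the given degrees has exactly $m_0=(D-D_S)/2$ more edges inside $T$ than inside $S$. Exchanging $S$ and $T$ therefore does not change the nonzero roots of $F$. In proving Theorem 1 we may thus assume $D\ge M/2$.

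We will show that there is an absolute constant $c_0>0$ for which

$$0<\theta\le\tfrac14\ \text{ and }\ \eta\le c_0\theta^9\quad\Longrightarrow\quad F\text{ has no root in }\Sigma(5\theta).\tag{2}$$

This gives Theorem 1 with $C=13c_0^{-1/9}$. Indeed, take $\theta=(\eta/c_0)^{1/9}$, and note that the assertion is trivial if $\theta>1/4$.

Fix $\theta$ as in (2), and set

$$\delta=\frac{\theta}{10},\qquad L=\lceil5\theta^{-2}\rceil M,\qquad \Lambda=L-m_0,\qquad R=\frac{2400}{\theta^{3}},\qquad \nu=\frac{20R^2\eta}{\delta}.$$

Since $J\ge1$, we have $D\ge1/(2\eta)$. By choosing $c_0$ small, we ensure that $D$ exceeds any prescribed absolute constant and that

$$\nu\le10^{-5}\delta^2,\qquad R\eta\le\tfrac12,\qquad D\delta^2\ge D^{7/9}.\tag{3}$$

### 3.2 The configuration model

Give each vertex $v$ a set of $d_v$ distinguishable half-edges. A matching of half-edges is *simple* if it creates no loop and no multiple edge. Each simple graph with the given degrees arises from exactly $\prod_v d_v!$ perfect matchings.

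An *outer matching* is a matching $\Gamma$, not necessarily perfect, in which no pair has both half-edges at $S$. We use the following notation:

- $H(\Gamma)$ is the set of half-edges at $S$ that $\Gamma$ covers;
- $j(\Gamma)\le D$ is the number of half-edges at $T$ that it covers;
- $b(\Gamma)$ is the number of its pairs with both half-edges at $T$;
- $r_{uv}(\Gamma)$ is the number of its pairs joining $u$ and $v$.

Define
$$w(\Gamma)=(-1)^{|\Gamma|}\prod_{\{u,v\}:\,u\ne v}\bigl(1-r_{uv}(\Gamma)\bigr).$$

The sum $\sum_r\binom qr(-1)^r(1-r)$ is the indicator of $q\le1$, and $\sum_r\binom qr(-1)^r$ is the indicator of $q=0$. Apply the first identity to each pair of distinct vertices and the second to the loops at each vertex. For every outer matching $P$, this gives

$$\sum_{\Gamma\subseteq P}w(\Gamma)=\mathbf 1[P\text{ is simple}].\tag{4}$$

For a set $H$ of half-edges at $S$ and an integer $m\ge0$, put

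$$\Pi(H,m)=\sum_{\Gamma:\ H(\Gamma)\subseteq H}w(\Gamma)\,\frac{2^{b(\Gamma)}(m)_{b(\Gamma)}}{(D)_{j(\Gamma)}},$$

where the sum runs over outer matchings.

Suppose that $|H|+2m=D$. Exactly $D!/(2^m m!)$ outer matchings cover precisely $H$ and all half-edges at $T$. If $H(\Gamma)\subseteq H$, then $(D-j)!/(2^{m-b}(m-b)!)$ of them contain $\Gamma$, and none do if $b>m$. By (4), $\Pi(H,m)$ is the fraction of these matchings that are simple.

We use $\Pi$ also when $|H|+2m\ne D$, because summing freely over $H$ and $m$ makes the generating function factor. Let $h_u$ be the number of half-edges of $H$ at $u$. With variables $z=(z_u)_{u\in S}$, $s$ and $\tau$, define

$$\Omega(z,s)=\sum_H\sum_{m=0}^{L}\binom Lm\Pi(H,m)\,s^m\prod_{u\in S}z_u^{\,d_u-h_u},$$

$$\Psi(\tau,s)=\prod_{\{u,v\}\subseteq S,\ u\ne v}\Bigl(1+\tau\frac{\partial^2}{\partial z_u\partial z_v}\Bigr)\,\Omega(z,s)\Big|_{z=0}.$$

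**Lemma 1.** *The coefficient of $\tau^ks^{k+m_0}$ in $\Psi$ is $c_1 2^k(\Lambda)_kF_k$, where $c_1>0$ does not depend on $k$.*

*Proof.* Expanding the product gives a sum over simple graphs on $S$. For a graph with degrees $g_u$, the derivative selects the sets $H$ with $h_u=d_u-g_u$ and multiplies by $\prod_u g_u!$. This factor is the number of ways to realize the graph on the half-edges at $S$ outside $H$.

If the graph has $k$ edges and $m=k+m_0$, then $|H|+2m=D$. The number of simple completions is then $\Pi(H,m)D!/(2^mm!)$. So the coefficient equals
$$\binom Lm\frac{2^mm!}{D!}\,F_k\prod_v d_v!.$$
Finally, $\binom Lm m!=(L)_{m_0}(\Lambda)_k$. ∎

### 3.3 The edges outside the community

Throughout this subsection we assume that

$$s\in\Sigma(\theta),\qquad z_u+\tfrac12\in\Sigma(\theta)\quad\text{for all }u\in S.\tag{5}$$

Put $\alpha_u=1/(1+z_u)$ and $\beta=1/(1+s^{-1})$. Each of these numbers has modulus at most $2/\sin\theta\le3/\theta$, and argument at most $\pi-\theta$ in absolute value. Define

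$$\Xi(y)=\sum_\Gamma w(\Gamma)\,(2\beta)^{b(\Gamma)}(L)_{b(\Gamma)}\,(Dy)^{-j(\Gamma)}\prod_{u\in S}\alpha_u^{\deg_\Gamma(u)}.$$

This is a polynomial in $1/y$ of degree at most $D$.

In the definition of $\Omega$, sum over $H$ and $m$ for each fixed $\Gamma$, and use

$$\sum_m\binom Lm(m)_bs^m=(1+s)^L(L)_b\beta^b,\qquad \frac1{(D)_j}=\frac{D^{D+1}}{D!}\int_0^\infty(Dy)^{-j}y^De^{-Dy}\,dy .$$

We obtain

$$\Omega(z,s)=(1+s)^L\prod_{u\in S}(1+z_u)^{d_u}\cdot\frac{D^{D+1}}{D!}\int_0^\infty\Xi(y)\,y^De^{-Dy}\,dy.\tag{6}$$

**Lemma 2.** *Assume (5).*

*(a) On the disc $|y-1|\le\delta$ we have $\Xi=e^{D\psi}$, where $\psi$ is analytic and $|\psi|\le4\nu$.*

*(b) For real $y>0$ we have $|\Xi(y)|\le e^{4\nu D}\max\{1,(4y)^{-D}\}$.*

*Proof.* **Step 1: a polymer model.** Call $v$ a *hub* if $d_v>J/\Delta$. There are fewer than $\Delta$ hubs, so their degrees sum to at most $J$. A pair of distinct vertices, not both in $S$, is *heavy* if both are hubs and *light* otherwise. A light pair $uv$ satisfies $d_ud_v\le J$.

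Introduce $L$ labels. A *link* is a pair of half-edges, not both at $S$, together with a label if both are at $T$. Its *activity* is $\alpha_u/(Dy)$ if it has an end at $u\in S$, and $2\beta/(Dy)^2$ otherwise. The factor $(L)_b$ in $\Xi$ counts the ways to give distinct labels to $b$ pairs.

The *sites* are the half-edges, the labels, and the heavy and light pairs. There are three kinds of *polymer*. Each occupies the half-edges and labels of its links.

1. A set of $r\ge2$ links joining a light pair, with no common half-edge or label. It also occupies that pair. Its weight is $(-1)^r(1-r)$ times the product of the activities.
2. A single link that is a loop or joins a heavy pair. Its weight is minus its activity.
3. A single link that joins a heavy pair and also occupies that pair. Its weight is its activity.

Write $W(\gamma)$ for the weight of a polymer $\gamma$ and $r(\gamma)$ for its number of links. For a set $U$ of sites, let $\Xi_U$ be the sum of $\prod_\gamma W(\gamma)$ over all families of polymers that occupy disjoint subsets of $U$.

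Among $r$ links joining a heavy pair, at most one can be of the third kind. Their total coefficient is therefore $(-1)^r+r(-1)^{r-1}=(-1)^r(1-r)$. Hence $\Xi_U=\Xi$ when $U$ contains all sites.

**Step 2: the weights are small.** Let $|y|\ge1/4$, so that $|Dy|\ge M/8$. For a fixed pair of half-edges, the moduli of the activities of its links sum to at most
$$\max\Bigl\{\frac{24}{\theta M},\ \frac{384L}{\theta M^2}\Bigr\}\le\frac RM .$$

We claim that every site $a$ other than a heavy pair satisfies

$$\kappa(a):=\sum_{\gamma\ni a}2^{r(\gamma)}|W(\gamma)|\le20R^2\eta=\nu\delta.\tag{7}$$

Suppose first that $a$ is a half-edge. It has at most $J$ partners across heavy pairs, and at most $\Delta\le J$ partners that form a loop. Polymers of the second and third kinds thus contribute at most $6R\eta$. Those of the first kind contribute at most
$$\sum_vd_v\sum_{r\ge2}(r-1)\frac{J^{r-1}}{(r-1)!}\Bigl(\frac{2R}M\Bigr)^r=4R^2\eta\,e^{2R\eta}.$$
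By (3), this proves (7) for half-edges.

If $a$ is a light pair, then $\kappa(a)\le\sum_{r\ge2}(r-1)(2R\eta)^r/r!\le20R^2\eta$.

All labels have the same value of $\kappa$, and every polymer has more half-edges than labels. For a label $a$ we therefore have $L\kappa(a)\le M\cdot20R^2\eta$. Since $L\ge M$, the claim follows.

Now write $\Xi=\sum_{j\le D}e_jy^{-j}$. Every polymer contains a half-edge, so (7) at $y=1/4$ gives
$$\sum_j|e_j|4^j\le\prod_\gamma\bigl(1+|W(\gamma)|\bigr)\le e^{\nu M}\le e^{4\nu D}.$$
This proves (b).

**Step 3: adding one site.** Let $|y-1|\le\delta$. We prove by induction on $|U|$ that $\Xi_U\neq0$ and that, for $a\in U$,

$$\Bigl|\frac{\Xi_U}{\Xi_{U-a}}\Bigr|\ge\delta\ \text{ if $a$ is a heavy pair},\qquad \Bigl|\frac{\Xi_U}{\Xi_{U-a}}-1\Bigr|\le\nu\ \text{ otherwise}.\tag{8}$$

We have $\Xi_\emptyset=1$ and

$$\frac{\Xi_U}{\Xi_{U-a}}=1+\sum_{\gamma:\ a\in\gamma\subseteq U}W(\gamma)\frac{\Xi_{U\setminus\gamma}}{\Xi_{U-a}}.\tag{9}$$

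Remove the other sites of $\gamma$ one at a time and apply the induction hypothesis. There are at most $3r(\gamma)$ half-edges and labels, and at most one vertex pair. The last quotient in (9) thus has modulus at most $\delta^{-1}(1-\nu)^{-3r(\gamma)}\le2^{r(\gamma)}/\delta$. With (7), this proves the second part of (8).

If $a$ is a heavy pair, the sum in (9) can be large, so we control its argument instead. All polymers that occupy $a$ have the same weight, whose argument is at most $\pi-\theta+3\delta$ in absolute value. Each quotient is a product of at most three reciprocals of numbers within $\nu$ of 1, so its argument is at most $4\delta$ in absolute value.

The sum is therefore zero, or has argument at most $\pi-\theta+7\delta=\pi-3\delta$ in absolute value. Its distance from $-1$ is at least $\sin3\delta\ge\delta$. This completes the induction.

Finally, add all sites in an order in which the half-edges come last. Before the first half-edge is added, the value is 1. So $\Xi$ is a product of $M$ analytic factors, each within $\nu$ of 1. Their principal logarithms sum to at most $2\nu M\le4\nu D$ in modulus. This proves (a). ∎

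**Lemma 3.** *If (5) holds, then $\Omega(z,s)\ne0$.*

*Proof.* Put $\varphi_0(y)=\log y-y+1$. By (6), it suffices to show that
$$I=\int_0^\infty\Xi(y)e^{D\varphi_0(y)}\,dy\ne0 .$$
The integrand is an entire function. Near 1 it equals $e^{D\varphi}$, where $\varphi=\varphi_0+\psi$.

On $|y-1|\le\delta/2$, Cauchy's estimates give $|\psi'|\le8\nu/\delta$ and $|\psi''|\le32\nu/\delta^2$. By (3) and $\delta\le1/40$, we have $|\varphi''+1|\le1/10$ there. Since $\varphi_0'=(1-y)/y$, Rouché's theorem gives a point $y_*$ with $|y_*-1|\le\delta/100$ and $\varphi'(y_*)=0$. Moreover,
$$\operatorname{Re}\varphi(y_*)\ge-|y_*-1|^2-4\nu\ge-\delta^2/1000 .$$

Deform the contour so that it follows the segment $y_*+x$, $-\delta/4\le x\le\delta/4$, joined vertically to the real axis at both ends. On this segment,
$$\varphi(y_*+x)-\varphi(y_*)=-\tfrac12x^2\bigl(1+\rho(x)\bigr),\qquad|\rho(x)|\le\tfrac1{10}.$$

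Replacing $\rho$ by zero changes $\int e^{-Dx^2(1+\rho)/2}\,dx$ by at most
$$\int_{\mathbb R}\bigl(e^{-0.45Dx^2}-e^{-0.5Dx^2}\bigr)dx\le0.06\sqrt{2\pi/D}.$$
As $D\delta^2$ is large, the contribution of the segment has modulus at least $D^{-1/2}e^{-D\delta^2/1000}$.

On the rest of the contour, $|\operatorname{Re}y-1|\ge0.24\delta$, and hence $\varphi_0(\operatorname{Re}y)\le-\delta^2/40$. We bound its three parts.

- On the vertical pieces, $\operatorname{Re}\varphi(y)\le\varphi_0(\operatorname{Re}y)+(\operatorname{Im}y)^2+4\nu\le-\delta^2/50$.
- On $(0,1/4]$, Lemma 2(b) bounds the integrand by $e^{4\nu D}(e/4)^D$.
- On the remaining real part, it bounds the integrand by $e^{4\nu D-(D-1)\delta^2/40}\,ye^{1-y}$.

Together these parts contribute $O(e^{-D\delta^2/50})$. Since $D\delta^2\ge D^{7/9}$ and $D$ is large, the segment dominates. Thus $I\ne0$. ∎

### 3.4 The edges inside the community

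**Lemma 4.** *$\Psi(\tau,s)\ne0$ for all $\tau,s\in\Sigma(2\theta)$.*

*Proof.* Substitute $z_u=-\frac12+\sqrt\tau\,\zeta_u$, using the principal square root. If $\operatorname{Re}\zeta_u>0$ for all $u$, then (5) holds, because $|\arg\sqrt\tau|<\pi/2-\theta$. By Lemma 3, $\Omega$ is a stable polynomial in $\zeta$.

The operator defining $\Psi$ becomes $P(\partial/\partial\zeta)$, where $P=\prod_{\{u,v\}}(1+\zeta_u\zeta_v)$ is stable. This operator preserves the terms of highest total degree, so its output is not identically zero. By the Lieb–Sokal lemma, the output is stable.

The point $z=0$ corresponds to $\zeta_u=1/(2\sqrt\tau)$, which has positive real part. ∎

We now restore the constraint $m=k+m_0$.

**Lemma 5.** *The polynomial $f(t)=\sum_k(\Lambda)_kF_kt^k$ has no root in $\Sigma(4\theta)$.*

*Proof.* Consider the polynomial $q(s,t)=s^M\Psi(t/s,s)$. By Lemma 1, its coefficient of $s^{M+m_0}$ is $c_1f(2t)$, which is not identically zero. Let
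$$\mathcal H=\{s\neq0:-2\theta<\arg s<\pi-2\theta\},\qquad \mathcal U=\{t\neq0:0<\arg t<\pi-4\theta\}.$$
For $(s,t)\in\mathcal H\times\mathcal U$, both $s$ and $t/s$ lie in $\Sigma(2\theta)$. So $q(s,t)\ne0$ by Lemma 4.

Let $r\ge M+m_0$ be the degree of $q$ in $s$. Its leading coefficient is the locally uniform limit of $s^{-r}q(s,t)$ as $s\to+\infty$. By Hurwitz's theorem, this coefficient has no root in $\mathcal U$. Hence $q(\cdot,t)$ has degree exactly $r$ for every $t\in\mathcal U$.

The complement of $\mathcal H$ is convex. By the Gauss–Lucas theorem, $\partial_s^{M+m_0}q$ is nonzero on $\mathcal H\times\mathcal U$. Let $s\downarrow0$ and apply Hurwitz's theorem again. It follows that $f$ has no root in $\mathcal U$.

Since $f$ has nonnegative coefficients, it also has no root in the conjugate sector or on the positive axis. ∎

*Proof of Theorem 1.* It remains to remove the factor $(\Lambda)_k$. Let $N=\deg F$, which we may assume is positive. Then $N\le M/4$ and $\Lambda\ge4M\theta^{-2}$, so $N/\Lambda\le\theta^2/16$.

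For $r\le N$, define the monic polynomial
$$g_r(t)=(\Lambda)_r\sum_{k=0}^r\binom rk\frac{t^k}{(\Lambda)_k}.$$
Comparing coefficients gives the Laguerre recurrence
$$g_{r+1}=(t+\Lambda-2r)\,g_r+r(\Lambda-r+1)\,g_{r-1}.$$

Thus $g_N(t)=\det(t\,\mathrm{Id}+A)$ for a tridiagonal matrix $A$. Its diagonal entries are $\Lambda-2r$ for $0\le r<N$. Its off-diagonal entries are $\mathrm i\sqrt{r(\Lambda-r+1)}$ for $1\le r<N$. By Gershgorin's theorem, every root $\xi$ of $g_N$ satisfies
$$|\xi+\Lambda|\le2N+2\sqrt{N\Lambda}\le\Lambda\Bigl(\frac{\theta^2}8+\frac\theta2\Bigr)\le\Lambda\sin\theta .$$
Hence $|\arg(-\xi)|\le\theta$.

By Lemma 5, all roots of $f$ lie in the closed half-plane of points $c$ with $4\theta-\pi\le\arg(-c)\le4\theta$. Apply Szegő's theorem to $f$ and $g_N/(\Lambda)_N$, whose composition is $F$. Every nonzero root $t$ of $F$ then satisfies
$$3\theta-\pi\le\arg(-t)\le5\theta .$$
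The conjugate of $t$ is also a root, so $|\arg(-t)|\le5\theta$. This proves (2). ∎

### 3.5 The $p$-value

Let $\eta_0=(\pi/(4C))^9$, with $C$ as in Theorem 1. Write $\bar\Phi$ for the standard normal upper tail and $Z=(k-\mu)/\sigma$ for the $Z$-score. We assume that $X$ is not constant. All implied constants are absolute.

**Theorem 2.** *Let $\eta\le\eta_0$, and let $S$ be any vertex set.*

*(a) $X$ is distributed as a sum of independent variables with values in $\{0,1,2\}$, each with a log-concave law. In particular, $F_k^2\ge F_{k-1}F_{k+1}$ for all $k$.*

*(b) For every integer $k$,*
$$|p(k)-\bar\Phi(Z)|\le\frac{1.12}{\sigma},\qquad \Pr(X=k)=\frac{e^{-Z^2/2}}{\sigma\sqrt{2\pi}}+O(\sigma^{-2}).$$

*(c) For every $k\ge\mu$,*
$$p(k)\le\min\Bigl\{\exp\Bigl(-\frac{Z^2}{2+4Z/(3\sigma)}\Bigr),\ e^{k-\mu}\Bigl(\frac\mu k\Bigr)^k\Bigr\}.$$

*Proof.* (a) A real root of $F$ gives a factor $t+r$ with $r\ge0$. A conjugate pair gives a factor $t^2+2rt\cos\phi+r^2$ with $r>0$ and $|\phi|\le\pi/4$. Each factor has nonnegative, log-concave coefficients. After normalization, the factors are the generating functions of independent variables $Y_i$ whose sum has the law of $X$. Convolution preserves log-concavity.

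(b) Let $v_i=\operatorname{Var}Y_i\le1$. Then $\mathbb E|Y_i-\mathbb EY_i|^3\le2v_i$. The first estimate is the Berry–Esseen inequality for independent summands, with constant $0.56$ [28].

For the second estimate, let $a_0,a_1,a_2$ be the probabilities of the values of $Y_i$. Log-concavity gives $a_0a_2\le a_1(a_0+a_2)/2$. Hence
$$v_i=a_1(a_0+a_2)+4a_0a_2\le3a_1(a_0+a_2).$$
The characteristic function $\chi_i$ of $Y_i-\mathbb EY_i$ therefore satisfies
$$|\chi_i(x)|^2\le1-2a_1(a_0+a_2)(1-\cos x)\le1-\tfrac23v_i(1-\cos x).$$

For $|x|\le\pi$, both $\chi_i(x)$ and $e^{-v_ix^2/2}$ have modulus at most $e^{-cv_ix^2}$, with $c>0$ absolute. They differ by $O(v_i|x|^3)$. Replacing the factors one at a time gives
$$\prod_i\chi_i(x)-e^{-\sigma^2x^2/2}=O\bigl(\sigma^2|x|^3e^{-c\sigma^2x^2}\bigr).$$
Fourier inversion yields the second estimate.

(c) The first bound is Bernstein's inequality. For the second, let $t_i$ be the roots of $F$. For $t>0$ we have $|\arg(t-t_i)|\le\pi/4$, so
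$$(\log F)''(t)=-\sum_i\operatorname{Re}\,(t-t_i)^{-2}\le0 .$$
Thus $F(t)/F(1)\le e^{\mu(t-1)}$. Apply Markov's inequality to $t^X$ with $t=k/\mu$. ∎

We now turn to relative errors. For $t>0$, let $\Pr_t$ be the law with $\Pr_t(X=j)=F_jt^j/F(t)$, and let $\sigma_t^2$ be its variance. For an integer $k$ with $\mu\le k<\deg F$, there is a unique $t=e^\lambda\ge1$ for which this law has mean $k$. Put

$$B=\frac{F(t)}{t^kF(1)},\qquad Q(x)=e^{x^2/2}\,\bar\Phi(x).$$

**Theorem 3.** *Let $\eta\le\eta_0$. For every $S$ and every integer $k$ with $\mu\le k<\deg F$,*

$$p(k)=B\,\frac{\lambda}{1-e^{-\lambda}}\,Q(\lambda\sigma_t)\,\Bigl(1+O\Bigl(\frac1{\sigma_t}\Bigr)\Bigr),\tag{10}$$

*where the fraction is read as 1 when $\lambda=0$. Moreover, whatever the size of $\sigma_t$,*

$$\frac{B}{\sqrt{2\pi e\,(\sigma_t^2+1/12)}}\le p(k)\le B.\tag{11}$$

*Proof.* Passing to $\Pr_t$ divides all roots by $t$ and leaves their arguments unchanged. So parts (a) and (b) of Theorem 2 hold under $\Pr_t$. Also,

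$$\frac{p(k)}B=\sum_{j\ge0}e^{-\lambda j}\,\Pr\nolimits_t(X=k+j).\tag{12}$$

This sum is at most 1 and at least $\Pr_t(X=k)$. By log-concavity and Jensen's inequality, $-\log\Pr_t(X=k)$ is at most the entropy of $\Pr_t$. That entropy is at most $\frac12\log(2\pi e(\sigma_t^2+1/12))$, as one sees by adding an independent uniform variable on $[0,1]$ and comparing with a normal law. This proves (11).

For (10), recall that $Q(x)$ has order $1/(1+x)$ for $x\ge0$. If $\sigma_t\le1$, the factor $\lambda Q(\lambda\sigma_t)/(1-e^{-\lambda})$ is bounded below, and (10) follows from $p(k)\le B$.

Now let $\sigma_t>1$, and let $h$ be the density of $N(0,\sigma_t^2)$. Then
$$Q(\lambda\sigma_t)=\int_0^\infty e^{-\lambda x}h(x)\,dx .$$

Suppose that $\lambda\sigma_t\le1$. The function $e^{-\lambda x}\mathbf 1[x\ge0]$ has total variation at most 2. By the Berry–Esseen bound, (12) equals $Q(\lambda\sigma_t)+O(1/\sigma_t)$. Here $Q(\lambda\sigma_t)\ge Q(1)$ and $\lambda/(1-e^{-\lambda})=1+O(1/\sigma_t)$, so (10) follows.

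Suppose that $\lambda\sigma_t>1$. For $x\in[j,j+1]$, the local estimate gives $\Pr_t(X=k+j)=h(x)+O(\sigma_t^{-2})$. Also,
$$e^{-\lambda j}=\frac\lambda{1-e^{-\lambda}}\int_j^{j+1}e^{-\lambda x}\,dx .$$
Hence (12) equals
$$\frac{\lambda}{1-e^{-\lambda}}\Bigl(Q(\lambda\sigma_t)+O\Bigl(\frac1{\lambda\sigma_t^2}\Bigr)\Bigr).$$
Since $Q(\lambda\sigma_t)$ has order $1/(\lambda\sigma_t)$, we again obtain (10). ∎

For moderate deviations, only the mean and the variance are needed.

**Corollary 1.** *Let $\eta\le\eta_0$, and let $\sigma$ exceed a suitable absolute constant. For every integer $k$ with $0\le Z\le\sigma/4$,*
$$p(k)=\bar\Phi(Z)\exp\Bigl(O\Bigl(\frac{1+Z^3}{\sigma}\Bigr)\Bigr).$$

*Proof.* Let $K(x)=\log(F(e^x)/F(1))$. Theorem 2(a), applied to each tilted law, gives $|K'''|\le2K''$. So for $x\ge0$,
$$\sigma^2e^{-2x}\le K''(x)\le\sigma^2e^{2x}.$$

The equation $K'(\lambda)=\mu+Z\sigma$ therefore has a solution $\lambda\le\frac12\log2$, and $\lambda=(Z/\sigma)(1+O(Z/\sigma))$. It follows that
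$$\log B=-\int_0^\lambda xK''(x)\,dx=-\frac{Z^2}2+O\Bigl(\frac{Z^3}\sigma\Bigr),\qquad \lambda\sigma_t=Z+O\Bigl(\frac{Z^2}\sigma\Bigr).$$
Substitute these estimates into (10), and use that $\log Q$ is Lipschitz on $[0,\infty)$. ∎

These statements concern a fixed set. If $S$ is chosen after inspecting a network on $n$ vertices, then $n\binom n{|S|}p(k)$ is a valid $p$-value by the union bound. Theorem 3 applies at the very small values that this correction requires.

## 4 Examples

### 4.1 Regular networks

For $d$-regular graphs on $n$ vertices, $\eta=d/n$. The results of Section 3.5 thus hold for all $1\le d\le\eta_0n$, and the $Z$-score has a closed form.

By symmetry, each edge has probability $\rho=d/(n-1)$. The degrees are constant, so they are uncorrelated with every edge indicator. This forces covariance $-\rho(1-\rho)/(n-2)$ for adjacent edges and $2\rho(1-\rho)/((n-2)(n-3))$ for disjoint edges. With $\ell=|S|$, summing gives

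$$\mu=\binom\ell2\rho,\qquad \sigma^2=\binom\ell2\rho(1-\rho)\frac{(n-\ell)(n-\ell-1)}{(n-2)(n-3)}.$$

Corollary 1 is then a fully explicit $p$-value for simple regular graphs.

### 4.2 Heavy-tailed networks

Suppose that all degrees are positive and the $i$th largest is $O((n/i)^a)$, where $a=1/(\gamma-1)$ and $\gamma>2$. Then $\Delta=O(n^a)$ and $J=O(n^a\Delta^{1-a})$, so
$$\eta=O\bigl(n^{-(1-a)^2}\bigr).$$
The results of Section 3.5 therefore hold for all large $n$ and every $S$. This includes power laws with $2<\gamma<3$, for which the configuration model is almost never simple [9].

Hubs also show why the choice of null model matters. Let $S$ consist of $\ell$ vertices of degree $(1+o(1))\sqrt M$, where $\ell\to\infty$ and $\ell=o(\sqrt M)$. Let all other degrees be bounded, so that $\eta\to0$. Suppose that $k=\lceil0.4\ell^2\rceil$ internal edges are observed.

In the multigraph model, the number $X'$ of internal edges has mean $(0.5+o(1))\ell^2>k$. The bound (1) equals $\mathbb E\binom{X'}{k}$, which is at least 1 by convexity. So the community is not declared significant.

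In the simple model, an edge $uv$ has probability $(1+O(\eta))\,d_ud_v/(M+d_ud_v)$ [12]. Hence $\mu=(0.25+o(1))\ell^2$, and Theorem 2(c) gives $p(k)\le e^{-0.03\ell^2}$ for large $\ell$.

## 5 Conclusion

We have proved that the generating polynomial of a community's internal edge count has all its roots near the negative axis when $J/M$ is small. For uniform simple graphs, this count is therefore a sum of independent bounded variables. This justifies the $Z$-score and gives a formula for the $p$-value throughout the upper tail.

The results have three limitations. First, the constant $\eta_0$ is very small and has not been optimized, so the theorems do not certify particular benchmark networks. Second, formula (10) involves the ratio $F(t)/F(1)$, for which we give no closed form. Third, the proof does not cover sequences with $J/M>\eta_0$. Whether $F$ has a root-free sector of fixed angle around the positive axis for every degree sequence remains open.
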